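\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{prob}{Problem}
\def\emptyset{\varnothing}
\newcommand{\est}{\mathit{est}}
\newcommand{\links}{\mathit{links}}
\newcommand{\Sh}{\mathit{Sh}}
\newcommand{\Mask}{\mathit{Mask}}
\newcommand{\Fin}{\mathit{Fin}}
\newcommand{\skp}{\mathit{skip}}
\newcommand{\down}{{\downarrow}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\setR}{\mathbb{R}}

\title{A Rice Theorem for Estimate Histories\\ of Timed B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
  We study which questions about the knowledge of an observer are
  decidable for timed B\"uchi automata with silent transitions.  An
  \emph{estimate} is the set of propositions, out of a fixed finite
  set, that the observer considers possible.  A \emph{history} is the
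  sequence of estimates along an observation, up to stuttering.  We
  obtain four results: 1) two automata can be told apart by a
  decidable property of their sets of histories if and only if they
  can be told apart by a \emph{pattern}, a finite test that
  generalizes those for diagnosability and predictability; 2) for
  every set of bad histories, regular or not, the existence of a bad
  history is either undecidable, or a finite disjunction of patterns
  and in PSPACE; 3) a dichotomy of the same kind holds for real-time
  properties with integer constants whose violations fit in a bounded
  window; 4) whether every occurrence of a recurring event can be
  predicted, or diagnosed, without false alarms is in PSPACE for an
  exact integer delay, and undecidable for every interval of delays
  $[d,D]$ with integers $d<D$.
\end{abstract}

\section{Introduction}

A diagnoser must detect a fault from a partial observation of a
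system, and a predictor must announce the fault in advance.  For timed
automata (TA)~\cite{AD}, the existence of either device is decided by a
\emph{twin plant}, a product of two copies of the system synchronized
on what is observed~\cite{Tripakis,CG}.  F.~Cassez and
A.~Grastien~\cite{CG} noticed how close the two solutions are, and
asked for a common formulation with a common algorithm.  Such an
algorithm cannot cover every question about the observer, since
opacity is undecidable~\cite{Cassez}.

In this paper we give a common formulation and an algorithm, and we
prove that the algorithm solves every decidable problem that the
formulation expresses.
\smallskip

\noindent{\it The Estimation Problem.}
Label the states of the system with propositions.  At each moment the
observer has an \emph{estimate}: the set of propositions that hold in
some state compatible with what it has seen.  The successive estimates
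form a \emph{history}.  We fix a set $B$ of bad histories and ask
whether a given system has one.

Let $p$ mean that the fault can occur within $\Delta$ time units, and
$q$ that it can be avoided for ever.  Then $\Delta$-predictability
fails when some history satisfies $\Diamond(p\wedge q)$.
$\Delta$-diagnosability is the same question with other labels.
Opacity fails when a secret $p$ is possible and its complement $q$ is
not, which is $\Diamond(p\wedge\neg q)$.  An ambiguity that keeps
coming back is $\Box\Diamond(p\wedge q)$, and one that becomes
permanent is $\Diamond\Box(p\wedge q)$.  We will see that the former is
decidable and the latter is not.

The following automaton shows what dense time adds.  During the first
time unit it silently chooses a number $\varphi\in[0,1)$.  It can then
emit the event $a$ at any date.  The first $a$ whose date has
fractional part $\varphi$ leads, for an instant, to the only location
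labelled $p$.  So $p$ is possible exactly after the events with a new
fractional part.  This can happen infinitely often, but each occurrence
needs its own run, and all these runs part during the first time unit.
No finite set of runs, even with late side branches, witnesses
$\Box\Diamond p$.
\smallskip

\noindent{\it Related Work.}
Twin plants come from the diagnosis of finite
automata~\cite{Jiang,Yoo}, and predictability is due to S.~Genc and
S.~Lafortune~\cite{GL}.  For TA, diagnosability~\cite{Tripakis} and
predictability~\cite{CG} are PSPACE-complete.  K.~Zhang~\cite{Zhang}
shows that strong detectability of labelled TA is PSPACE-complete and
that weak detectability is undecidable.  C.~Dima~\cite{Dima} gave
positive and negative results for an epistemic extension of timed CTL.
These works treat particular properties or logics.  We know of no
earlier classification of all the properties of timed estimates.

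For finite systems, J.~Zhao, X.~Yin and S.~Li~\cite{ZYL} express the
usual observational properties in HyperLTL.  M.~Cohen and
A.~Lomuscio~\cite{CL} check positive specifications of knowledge and
past time in time polynomial in the system.  B.~Bollig~\cite{Bollig}
presents diagnosis and opacity through epistemic logic, and a metric
version in discrete time is studied in~\cite{BFNZ}.  Alarms with exact
and bounded delays were formalized, in discrete time, by M.~Bozzano,
A.~Cimatti, M.~Gario and S.~Tonetta~\cite{BCGT}.

Our main theorem is in the tradition of those of H.~Rice~\cite{Rice}
and S.~Greibach~\cite{Greibach}; O.~Finkel~\cite{Finkel} used
reductions in that style for TA.  We also borrow four techniques.
Invariance under automorphisms of time is used as in~\cite{BL}.  A
fractional part is kept by silent resets as in~\cite{LW}.  Several
checkers report one after the other, as in the hardness proof of
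J.~Balun and T.~Masopust for periodic D-detectability~\cite{BM}.
Infinite Ramsey sequences are replaced by finite certificates, as in
the elimination of Ramsey quantifiers~\cite{BGLZ}.
\smallskip

\noindent{\it Our Contribution.}
Our systems are TA with silent transitions, a B\"uchi condition and any
number of clocks.  We introduce \emph{patterns} and show that each can
be checked in PSPACE (Theorem~\ref{thm-pattern}).  For this we decide
whether a TA accepts an infinite chain of words, which handles examples
like the one above.

We then prove that no decidable property of sets of histories
distinguishes two systems with the same patterns
(Theorem~\ref{thm-rice}).  Consequently, for every set $B$, the
existence of a bad history is either undecidable or a finite
disjunction of patterns (Theorem~\ref{thm-dicho}).  When $B$ is
$\omega$-regular and closed under stuttering, one can compute which
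case holds.

Histories forget dates.  We prove a second dichotomy for properties
that measure time with integer constants inside a bounded window
(Theorem~\ref{thm-window}).  Finally we consider recurring events.
Announcing each occurrence is decidable for an exact integer delay, and
undecidable when the delay may vary between two distinct integers
(Theorem~\ref{thm-recurring}).
\smallskip

\noindent{\it Organization of the Paper.}
Section~\ref{sec-prelim} fixes notation, and Section~\ref{sec-problems}
defines the problems and the patterns.  Section~\ref{sec-check} gives
the algorithm.  Section~\ref{sec-rice} proves the Rice theorem and the
dichotomy.  Section~\ref{sec-real} treats real-time properties.  Two
short proofs are deferred to the Appendix.

\section{Preliminaries}\label{sec-prelim}

We fix a finite set $P$ of propositions and let $\Gamma=2^P$.

\subsection{Timed Words and Plants}

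A \emph{timed word} is a sequence of events with non-decreasing dates.
A finite timed word also has a \emph{duration}, which is at least its
last date.  The \emph{empty} word has no event and duration $0$.  We
write $u\sqsubseteq u'$ if $u$ is a prefix of $u'$.  The prefixes of a
word are linearly ordered, and several of them may have the same
duration.

We use TA with integer constants, invariants and silent transitions.
Unobservable events are modelled by silent transitions, so the
\emph{trace} of a run is the timed word that is observed.  Recall that
regions have polynomial size, and that reachability and B\"uchi
emptiness are PSPACE-complete~\cite{AD}.

\begin{definition}[Plant]
  A \emph{plant} is a TA $A$ with a set of \emph{repeated}
  transitions, none of them silent, and a \emph{label}
  $\lambda(s)\in\Gamma$ for each state $s$.  For each location and each
  $p\in P$, the condition $p\in\lambda(s)$ is given by a Boolean
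  combination of clock constraints.  A run is \emph{accepting} if it is
  time-divergent and takes infinitely many repeated transitions.  An
  \emph{observation} is the trace of an accepting run.
\end{definition}

The \emph{estimate} $\est(u)$ after a finite timed word $u$ is the
union of the labels of the last states of the runs with trace $u$.  We
write $a_0$ for the estimate after the empty word.

\subsection{Phases and Retimings}

The \emph{phase} of a date is its fractional part.  A \emph{retiming}
is an increasing bijection $\gamma$ of $\setR$ with $\gamma(0)=0$ and
$\gamma(t+1)=\gamma(t)+1$.  Every increasing bijection between two
finite sets of phases that contain $0$ extends to a retiming.
Retimings preserve the comparison of $t'-t$ with integers.  So they map
runs to runs, and preserve labels and estimates.

A date is \emph{critical} for $u$ if its phase is $0$ or the phase of
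an event of $u$.  When $u$ is prolonged by a delay, the estimate is
constant on every interval of non-critical dates: any two dates in such
an interval are related by a retiming that fixes the events.  Hence the
estimate changes finitely often in bounded time along an observation.

A TA can \emph{remember} a phase for ever, in a clock that is silently
reset each time it reaches $1$.  The phase can be that of an event, or
it can be guessed during a time unit without events.  With one such
clock for phase $0$ and some finite control, guards and labels can
compare the current phase with finitely many remembered ones.  We
describe automata in these terms.

\subsection{Words of Estimates}

An \emph{expansion} of $x=x_0x_1\cdots\in\Gamma^\omega$ repeats each
letter a finite positive number of times.  Two words are
\emph{stutter-equivalent} if they have a common expansion.  We write
$x\leq y$ if $x_0=y_0$ and there are expansions $x'$ of $x$ and $y'$ of
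$y$ with $x'_i\subseteq y'_i$ for all $i$.  This relation is transitive
because two expansions of a word have a common expansion.  For
$L\subseteq\Gamma^\omega$ let
$\down L=\{x \mid x\leq y \text{ for some } y\in L\}$.

We use Higman's lemma~\cite{Higman} in two forms.  Over a finite
alphabet, every set of finite words has finitely many minimal elements
for the subsequence order, and every set of finite words closed under
subsequences is regular.

\section{Estimation Problems}\label{sec-problems}

\subsection{Histories}

Let $w$ be an observation.  A \emph{step} of $w$ is a maximal interval
of prefixes on which the estimate is constant.

\begin{definition}[History]
  A \emph{history} of $w$ is a word $\est(u_0)\est(u_1)\cdots$, where
  $u_0\sqsubseteq u_1\sqsubseteq\cdots$ are prefixes of $w$, $u_0$ is
  empty, the durations tend to infinity, and every step contains some
  $u_i$.  $H(A)$ is the set of histories of the observations of $A$.
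\end{definition}

The histories of $w$ form one class of stutter-equivalence.  Each set
$B\subseteq\Gamma^\omega$ gives a decision problem, and more generally
so does each family $\calP$ of subsets of $\Gamma^\omega$.  Neither $B$
nor $\calP$ is part of the input, and neither is assumed to be
definable.

\begin{prob}[Bad History in $B$]\label{prob-bad}\mbox{}\\
  \textsc{Input:} A plant $A$.\\
  \textsc{Problem:} Is $H(A)\cap B\neq\emptyset$?
\end{prob}
\begin{prob}[Property $\calP$]\label{prob-prop}\mbox{}\\
  \textsc{Input:} A plant $A$.\\
  \textsc{Problem:} Is $H(A)\in\calP$?
\end{prob}

\begin{example}
  Put $p$ on the non-faulty states from which the fault can occur
  within $\Delta$ time units.  Put $q$ on those with a non-faulty
  accepting continuation.  These sets are unions of regions, so they
  become labels once the locations record the region.
  By~\cite[Lemma~1]{CG}, in its time-divergent version,
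  $\Delta$-predictability fails iff some history has a letter
  containing $\{p,q\}$.  For $\Delta$-diagnosability, $p$ says that a
  fault occurred at least $\Delta$ time units ago, and $q$ that none
  occurred.
\end{example}

\subsection{Patterns}

A \emph{link} is a word of $\Gamma^2$.  Links are compared by
componentwise inclusion.  Let $\links(y)=(y_0y_1)(y_1y_2)\cdots$.  The
word $y$ \emph{covers} a sequence of links $g_1g_2\cdots$ if
$\links(y)$ has a subsequence $g'_1g'_2\cdots$ with
$g_i\subseteq g'_i$ for all $i$.

\begin{definition}[Pattern]
  A \emph{pattern} $\pi=(a;e_1\cdots e_m;F)$ consists of a letter
  $a\in\Gamma$, a finite sequence of links, and a non-empty set of
  links $F=\{f_1,\dots,f_r\}$.  A word $y$ \emph{matches} $\pi$ if
  $y_0=a$ and $y$ covers $e_1\cdots e_m(f_1\cdots f_r)^\omega$.  A
  plant matches $\pi$ if one of its histories does.
\end{definition}

For $x\in\Gamma^\omega$, let $F$ be the set of links that occur
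infinitely often in $\links(x)$.  Let $e_1\cdots e_m$ be the shortest
prefix of $\links(x)$ after which all links are in $F$.  We set
$\pi(x)=(x_0;e_1\cdots e_m;F)$.  Choosing occurrences from left to
right shows that
\begin{equation}\label{eq-match}
  y \text{ matches } \pi(x) \iff y_0=x_0 \text{ and } y
  \text{ covers } \links(x).
\end{equation}

Links can be witnessed locally.  Two prefixes $u\sqsubseteq u'$ are
\emph{adjacent} in three cases:
\begin{itemize}
\item $u'=u$;
\item $u'$ is $u$ followed by one event, with no delay;
\item $u'$ prolongs $u$ by a delay from date $t$ to date $t'$, and one
  of $[t,t')$ and $(t,t']$ contains no date critical for $u$.
\end{itemize}

\begin{lemma}\label{lem-adj}
  A sequence of links $g_1g_2\cdots$ is a subsequence of $\links(y)$
  for some history $y$ of $w$ iff $w$ has prefixes
  $u_1\sqsubseteq u'_1\sqsubseteq u_2\sqsubseteq u'_2\sqsubseteq\cdots$,
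  with durations tending to infinity, such that $u_i$ and $u'_i$ are
  adjacent and $g_i=\est(u_i)\est(u'_i)$ for all $i$.
\end{lemma}

\section{Checking Patterns}\label{sec-check}

Finitely many copies of a plant can witness $e_1\cdots e_m$.  The links
of $F$ may need infinitely many runs, and we deal with this first.

\subsection{Infinite Chains of Accepted Words}

Let $V$ be a TA with final locations and largest constant $C$.  A
\emph{block} is a finite timed word of positive integer duration.  An
\emph{infinite chain} of $V$ is a sequence of blocks $w_1,w_2,\dots$
such that $V$ accepts $w_1\cdots w_n$ for every $n\geq1$.

\begin{theorem}\label{thm-chain}
  Whether a TA with silent transitions has an infinite chain can be
  decided in PSPACE.
\end{theorem}

We consider states at integer dates, and identify all clock values
above $C$.  Any other value is $k-\varphi$, with $k$ an integer and
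$\varphi$ the phase of the last reset.  These $\varphi$ are the
\emph{phases of the state}, and a retiming acts on the state through
them.  If a block $w$ can lead from $s$ to $s'$, written
$s\xrightarrow{w}s'$, then $\gamma s\xrightarrow{\gamma w}\gamma s'$
for every retiming $\gamma$.

Let $\Phi$ be a finite set of phases with $0\in\Phi$.  The \emph{type
over $\Phi$} of a tuple of states records the locations, the clocks
above $C$, the integers $k$, and all order relations among the phases
of the states and the elements of $\Phi$.  Two tuples of the same type
over $\Phi$ are related by a retiming that fixes $\Phi$.  When $\Phi$
is not mentioned it is $\{0\}$.  A sequence of states is
\emph{$\tau$-homogeneous} if $(s_i,s_j)$ has type $\tau$ whenever
$i<j$.  Two $\tau$-homogeneous sequences of the same finite length, at
least $2$, have the same type.

We define a finite graph on the types of pairs.  There is an edge
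$\tau\Rightarrow\tau'$ if there are a block $w$ and states
$s_0,s_1,s_2,s_3,s'_1,s'_2,s'_3$ such that:
\begin{itemize}
\item[(E1)] $w$ can lead from $s_0$ to a final location, and
  $s_i\xrightarrow{w}s'_i$ for $i=1,2,3$;
\item[(E2)] $s_0,s_1,s_2,s_3$ is $\tau$-homogeneous and
  $s'_1,s'_2,s'_3$ is $\tau'$-homogeneous;
\item[(E3)] the three tuples $(s_i,s'_i,s_j,s'_j)$ with
  $1\leq i<j\leq3$ have the same type over $\Phi$, where $\Phi$
  consists of $0$, the phases of $s_0$ and the phases of the events of
  $w$.
\end{itemize}
Intuitively, the runs wait in a queue.  Each block lets the first one
accept, and three others stand for the rest of the queue.

\begin{lemma}\label{lem-stretch}
  Let $w$ witness $\tau\Rightarrow\tau'$, and let $r_0,\dots,r_N$ be
  $\tau$-homogeneous with $N\geq2$.  Then some retiming of $w$ can lead
  from $r_0$ to a final location, and from $r_1,\dots,r_N$ to states
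  that form a $\tau'$-homogeneous sequence.
\end{lemma}
\begin{proof}
  We first build pairs of states $(z_i,z'_i)$, $1\leq i\leq N$, such
  that every $(z_i,z'_i,z_j,z'_j)$ with $i<j$ has the type over $\Phi$
  that appears in (E3).  Copy the discrete data from $(s_1,s'_1)$ and
  treat the phases as unknowns.  The type prescribes the order between
  any two symbols, be they unknowns or elements of $\Phi$.  The
  prescriptions that involve a single index are consistent, since (E3)
  implies that the three pairs $(s_i,s'_i)$ have the same type over
  $\Phi$.

  Any three symbols involve at most three indices.  By (E3), mapping
  these indices increasingly into $\{1,2,3\}$ turns the prescriptions
  into true statements.  So the prescriptions form a total preorder with
  least element $0$, which extends the order of $\Phi$.  It can be
  realized in $[0,1)$ by density.

  Each $(z_i,z'_i)$ is the image of $(s_1,s'_1)$ under a retiming that
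  fixes $\Phi$, and therefore fixes $w$ and $s_0$.  Thus
  $z_i\xrightarrow{w}z'_i$, and $(s_0,z_i)$ has type $\tau$.  So
  $s_0,z_1,\dots,z_N$ is $\tau$-homogeneous and $z'_1,\dots,z'_N$ is
  $\tau'$-homogeneous.  Now apply a retiming that maps
  $s_0,z_1,\dots,z_N$ to $r_0,\dots,r_N$.  \qed
\end{proof}

Let $\tau_0$ be the type of the pair made of the initial state twice.

\begin{lemma}\label{lem-path}
  $V$ has an infinite chain iff the graph has an infinite path from
  $\tau_0$.
\end{lemma}
\begin{proof}
  \noindent{\it Only If.}
  Let $\rho_j$ be a run that accepts $w_1\cdots w_j$.  Cut it at the
  ends of the blocks, and let $\rho_j(n)$ be its state after
  $w_1\cdots w_n$.  Say that $\tau$ \emph{occurs at $n$} if
  $(\rho_j(n))_{j\in J}$ is $\tau$-homogeneous for some infinite set
  $J$ of integers above $n$.  The type $\tau_0$ occurs at $0$.

  Suppose $\tau$ occurs at $n$, with set $J$.  Let $n'=\min J$,
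  $w=w_{n+1}\cdots w_{n'}$ and $s_0=\rho_{n'}(n)$, and define $\Phi$ as
  in (E3).  Colour each pair $i<j$ in $J\setminus\{n'\}$ by the type
  over $\Phi$ of $(\rho_i(n),\rho_i(n'),\rho_j(n),\rho_j(n'))$.  There
  are finitely many colours, so Ramsey's theorem gives an infinite
  monochromatic set.  This set shows that some $\tau'$ occurs at $n'$,
  and its first three elements witness $\tau\Rightarrow\tau'$.
  Repeating the argument gives an infinite path.

  \noindent{\it If.}
  Let $w_1,w_2,\dots$ witness the edges of the path.  Call
  $(v_1,\dots,v_n)$ \emph{good} if, for each $i\leq n$, $v_i$ is a
  retiming of $w_i$ and $v_1\cdots v_i$ is accepted.  Start from $n+2$
  copies of the initial state and apply Lemma~\ref{lem-stretch} $n$
  times.  This gives a good sequence of length $n$.

  Up to a common retiming there are finitely many good sequences of
  each length, because their numbers of events are fixed.  Their
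  classes form an infinite, finitely branching tree, which has an
  infinite branch by K\"onig's lemma.  Along this branch, each
  representative can be retimed so that it extends the previous one.
  The limit is an infinite chain.  \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-chain}]
  Types have polynomial size, so we can guess a lasso in the graph
  provided that edges can be tested in PSPACE.  To test an edge, guess
  the type of the seven states.  It determines whether (E2) holds, and
  whether the part of (E3) that does not involve $w$ holds.  The rest
  of (E3) says that the phase of each event of $w$ compares in the same
  way with the corresponding phases of $(s_1,s'_1)$, $(s_2,s'_2)$ and
  $(s_3,s'_3)$.

  Take four copies of $V$, synchronized on events and started in
  $s_0,\dots,s_3$.  Add clocks that remember $0$ and all phases of the
  seven states.  The guessed type determines the initial region of this
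  product.  The current region determines how the current phase
  compares with the remembered ones, so we can forbid the events that
  violate (E3).  At an integer date it also determines whether copy $i$
  is in state $s'_i$.  The existence of $w$ is thus a reachability
  question in a graph of regions of polynomial size.  \qed
\end{proof}

\subsection{From Patterns to Chains}

\begin{theorem}\label{thm-pattern}
  For every pattern $\pi$, whether a plant matches $\pi$ can be decided
  in PSPACE.
\end{theorem}
\begin{proof}
  Let $\pi=(a;e_1\cdots e_m;F)$.  We check $a_0=a$ by reachability
  tests, and build a TA $V$ as follows.

  $V$ spends one time unit guessing two phases for each link of $\pi$.
  It then reads names of transitions of $A$, silent ones included, and
  checks that they spell a run $\rho$ of $A$ shifted by one time unit.
  It also reads a marker $\sharp$ at distinct integer dates.  The
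  markers cut the input into \emph{rounds}.

  To \emph{certify} a link $bc$, $V$ selects two prefixes
  $u\sqsubseteq u'$ of the trace of $\rho$ as it reaches them, and
  checks that they are adjacent.  In the third case of adjacency, their
  durations must have the two phases guessed for this link.  The
  absence of critical dates is then checked by comparing these phases
  with $0$ and with the phase of each event of $u$.  For each $p\in b$,
  $V$ runs a further copy of $A$ on the trace of $\rho$.  This copy
  must be in a state labelled $p$ after $u$, and is then discarded.
  The same is done for $c$ and $u'$.  Thus a pair can be certified iff
  it is adjacent and $bc\subseteq\est(u)\est(u')$.

  $V$ accepts at the instant of a marker if it has certified
  $e_1,\dots,e_m$ in this order in the first round, it has certified
  every link of $F$ in the round just ended, and that round contains a
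  repeated transition.  It uses at most $1+2|P|(m+|F|)$ copies of $A$,
  so its size is polynomial.

  If $A$ matches $\pi$, take an accepting run and the adjacent pairs
  given by Lemma~\ref{lem-adj}.  Markers placed far enough apart give
  an infinite chain.  Conversely, an infinite chain spells an accepting
  run.  It provides pairs for $e_1,\dots,e_m$ in the first round, and
  pairs for all of $F$ in infinitely many rounds.  So $A$ matches $\pi$
  by Lemma~\ref{lem-adj}.  Theorem~\ref{thm-chain} concludes.  \qed
\end{proof}

\section{Undecidability Beyond Patterns}\label{sec-rice}

The \emph{shadow} of a plant $A$ is
\[
  \Sh(A)=\{x\in\Gamma^\omega \mid A \text{ matches } \pi(x)\}.
\]
It depends only on the patterns that $A$ matches.  We will show that no
decidable property distinguishes it from $H(A)$.

\subsection{Scripts}

Let $M$ be a two-counter machine, whose transitions are increments,
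decrements and zero tests.  Whether $M$ halts from zero counters is
undecidable~\cite{Minsky}.  We may assume that its control graph has a
path from the initial state to the halting state.

A \emph{script} is a block that has no event in its first time unit and
ends with an event \$ at its last instant.  Its other events have
non-zero phases and are \emph{separators} or transitions of $M$.  The
transitions must spell a path of the control graph from the initial
state to the halting state.  The script \emph{lies in} $I$ if all its
events except \$ have their phases in $I$.

A set $J$ of phases \emph{passes} if the following holds for both
counters.  Keep all zero tests of the counter, and keep its increments
and decrements whose phases are in $J$.  The result must be legal for a
counter that starts at $0$ and takes values in $\{0,1\}$.  For a phase
$\varphi$, let $\psi(\varphi)$ be the largest phase of a separator that
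is at most $\varphi$, or $0$ if there is none.  The script
\emph{approves} $\varphi$ if $[\psi(\varphi),\varphi]$ passes, and
\emph{rejects} $\varphi$ otherwise.

\begin{lemma}\label{lem-script}
  Let $I\subseteq(0,1)$ be a non-empty open interval.  If $M$ halts,
  some script lying in $I$ approves every phase.  Otherwise, every
  script lying in $I$ rejects all phases of some non-empty open
  subinterval of $I$.
\end{lemma}
\begin{proof}
  Suppose $M$ halts with counters bounded by $r$.  Put separators at
  distinct phases $\varphi_1,\dots,\varphi_r$ of $I$, and list the
  computation at one transition per time unit.  Use phase $\varphi_i$
  when a counter moves between $i-1$ and $i$, and any phase of $I$ for
  zero tests.  An interval $[\psi(\varphi),\varphi]$ contains at most
  one $\varphi_i$.  If it contains $\varphi_i$, it passes because its
  two-valued counter records whether the real counter is at least $i$.
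  If it contains none, it passes trivially.

  Suppose $M$ does not halt.  The separators cut $[0,1)$ into cells
  $[\psi,\psi')$.  If every cell passed, the sums of the two-valued
  counters over the cells would make the path a halting computation.
  So some cell $[\psi,\psi')$ fails.  It contains the phase of an
  increment or a decrement.  Let $\chi\in I$ be the largest such phase.
  Every phase in $[\chi,\psi')$ is rejected.  \qed
\end{proof}

A \emph{reader} is the following TA, computable from $M$.  In its first
time unit it guesses a phase $\varphi$ and a candidate for
$\psi(\varphi)$.  It then reads any script, whatever it has guessed,
while it checks the candidate and simulates the two-valued counters.
It ends with the verdict \emph{void} if the candidate was wrong, and
otherwise with \emph{approved} or \emph{rejected} according to the
status of $\varphi$.  A reader has no repeated transition, so an
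accepting run that enters it must finish the script.

\subsection{The Structure of the Shadow}

Fix a plant $A$ with $H(A)\neq\emptyset$.  Let $S$ be the set of
infinite subsequences of the sequences $\links(y)$, $y\in H(A)$.  For a
sequence of links $g=g_1g_2\cdots$ define
\[
  \langle g\rangle=a_0\,\emptyset\,g_1\,\emptyset\,g_2\,\emptyset\cdots
  \in\Gamma^\omega,
  \qquad\text{and let}\qquad Z=\{\langle g\rangle \mid g\in S\}.
\]
If $x_0=a_0$, then $\langle\links(x)\rangle$ is $x$ with every letter
$a$ replaced by $a\emptyset a$.

\begin{lemma}\label{lem-shadow}
  The sets $Z$ and $\Sh(A)$ are $\omega$-regular, and
  $H(A)\subseteq\Sh(A)=\down\Sh(A)$.  Moreover
  $\langle\links(x)\rangle\in\down Z$ for every $x\in\Sh(A)$.
\end{lemma}
\begin{proof}
  By~\eqref{eq-match}, $x\in\Sh(A)$ iff $x_0=a_0$ and $\links(x)$ is
  included, term by term, in a sequence of $S$.  This gives
  $H(A)\subseteq\Sh(A)$ and the last assertion.

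  For a non-empty set $F$ of links, let
  $D_F=\{v \mid vF^\omega\subseteq S\}$.  This set is closed under
  subsequences, hence regular.  If $g\in S$ and $F$ is the set of links
  that occur infinitely often in $g$, then every finite prefix of $g$
  is in $D_F$.  So $S=\bigcup_F D_FF^\omega$ is $\omega$-regular, and
  therefore so are $Z$ and $\Sh(A)$.

  It remains to show that $x\leq y\in\Sh(A)$ implies $x\in\Sh(A)$.
  Some expansion $y'$ of $y$ covers $\links(x)$, so it is enough to
  show $y'\in\Sh(A)$.  The sequence $\links(y')$ is $\links(y)$ with
  copies of $y_iy_i$ inserted before each $y_iy_{i+1}$.  Take a history
  $h$ that covers $\links(y)$.  Wherever $h_jh_{j+1}$ is used for
  $y_iy_{i+1}$, repeat $h_j$ as often as needed.  The result is a
  history that covers $\links(y')$.  \qed
\end{proof}

We need three constructions on plants.
\begin{itemize}
\item For an $\omega$-regular set $L\subseteq a_0\Gamma^\omega$, take a
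  B\"uchi automaton with labels on its states and one initial state,
  whose accepting runs have exactly the label sequences in $L$.  Give
  each transition its own event.  This is a plant $\Fin(L)$, and its
  histories are the words stutter-equivalent to a word of $L$.
\item Let $A'$ and $A''$ have initial estimate $a_0$.  The plant
  $A'\oplus A''$ starts with label $a_0$, and an event at date $0$
  selects one of the two.  Its set of histories is
  $H(A')\cup H(A'')$.
\item $\Mask(A)$ simulates $A$ and stores a \emph{mask} $\mu\in\Gamma$,
  initially $P$.  Its labels are $\lambda(s)\cap\mu$.  The event
  $(\sigma,\mu)$ performs the event $\sigma$ of $A$ and sets the mask
  to $\mu$.  The event $(\skp,\mu)$ is always enabled and only sets the
  mask.  The repeated transitions are those that come from repeated
  transitions of $A$.
\end{itemize}

\subsection{The Rice Theorem}

For $H,H'\subseteq\Gamma^\omega$, write $H\leadsto H'$ if one can
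compute from $M$ a plant whose set of histories is $H'$ when $M$ halts,
and $H$ when it does not.  In that case a decidable property $\calP$
contains both sets or neither.

\begin{lemma}\label{lem-mask}
  We have $H(A)\cup Z\subseteq H(\Mask(A))\subseteq\down H(A)$ and
  $H(A)\leadsto H(\Mask(A))$.  Moreover $H(\Mask(\Fin(L)))=\down L$.
\end{lemma}
\begin{proof}
  The estimate of $\Mask(A)$ is that of $A$ intersected with the
  current mask.  Hence $H(\Mask(A))\subseteq\down H(A)$.  Keeping the
  mask $P$ gives all of $H(A)$.

  For $g\in S$, take an observation and adjacent pairs as in
  Lemma~\ref{lem-adj}.  Insert $(\skp,\emptyset)$ at the very start,
  $(\skp,P)$ after each $u_i$, and $(\skp,\emptyset)$ after each
  $u'_i$, all without delay.  Let the other events leave the mask
  unchanged.  The resulting observation has the history
  $\langle g\rangle$.

  In $\Fin(L)$ the estimate changes only at events.  Let $y'$ be an
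  expansion of a word of $L$, and let $x'_i\subseteq y'_i$ for all $i$,
  with $x'_0=y'_0$.  We obtain the history $x'$ by setting the mask
  $x'_i$ at the $i$-th event, using $\skp$ for the repetitions in $y'$.
  This proves the last assertion.

  For the reduction, run a reader with label $a_0$, and start
  $\Mask(A)$ at the event \$.  Runs with the verdict \emph{rejected}
  ignore the mask in their labels.  After a script that rejects some
  phase, the estimates are those of $A$, and the set of histories is
  $H(A)$.  After a script that approves every phase, it is
  $H(\Mask(A))$, which contains $H(A)$.  Scripts always exist, and by
  Lemma~\ref{lem-script} one of the second kind exists iff $M$ halts.
  \qed
\end{proof}

\begin{lemma}\label{lem-sweep}
  For fixed $A$, one can compute from $M$ a plant $G$ with initial
  estimate $a_0$ such that $H(G)=\Sh(A)$ if $M$ halts, and
  $H(G)\subseteq\down Z$ otherwise.
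\end{lemma}
\begin{proof}
  $G$ follows $\Fin(\Sh(A))$ and has its repeated transitions.  A visit
  to a location labelled $a$ is replaced by three stages.
  \begin{enumerate}
  \item A new reader reads a script, which ends at an integer date $n$.
    The label is $a$.
  \item During $[n,n+1)$ there is no further event.  The label is $a$
    at date $n+\varphi$ if the reader guessed $\varphi$ and its verdict
    is \emph{approved}.  Otherwise it is $\emptyset$.
  \item At date $n+1$ the label is $a$, and a transition of
    $\Fin(\Sh(A))$ is taken at once.
  \end{enumerate}
  In the second stage, the estimate at date $n+\varphi$ is $a$ if the
  script approves $\varphi$, and $\emptyset$ if not.  So, up to
  stuttering, a history $y$ of $G$ is obtained from some $x\in\Sh(A)$
  by replacing each letter $a$ by a word of $a\{a,\emptyset\}^*a$.
  Hence $y\leq x$, and $y\in\Sh(A)$ by Lemma~\ref{lem-shadow}.

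  If $M$ halts, scripts that approve every phase produce any
  $x\in\Sh(A)$ as a history.  If it does not, each replacing word
  contains $\emptyset$.  Then $y\leq\langle\links(x)\rangle$, and
  $y\in\down Z$ by Lemma~\ref{lem-shadow}.  \qed
\end{proof}

\begin{theorem}\label{thm-rice}
  If Problem~\ref{prob-prop} is decidable for $\calP$, then for every
  plant $A$,
  \[ H(A)\in\calP \iff \Sh(A)\in\calP. \]
  Two plants are distinguished by some decidable property $\calP$ iff
  some pattern is matched by exactly one of them.
\end{theorem}
\begin{proof}
  If $H(A)$ is empty, so is $\Sh(A)$.  Otherwise let
  \[ A_1=\Mask(A), \qquad A_2=\Mask(A_1\oplus\Fin(Z)). \]
  Since $Z\subseteq H(A_1)$, we have $H(A_1\oplus\Fin(Z))=H(A_1)$.
  Lemma~\ref{lem-mask}, applied to $A$ and to $A_1\oplus\Fin(Z)$, gives
  $H(A)\leadsto H(A_1)\leadsto H(A_2)$.  With Lemma~\ref{lem-shadow} it
  also gives
  \[ \down Z\subseteq H(A_2)\subseteq\down H(A)\subseteq\Sh(A). \]
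  So the plant $A_2\oplus G$, with $G$ from Lemma~\ref{lem-sweep},
  shows that $H(A_2)\leadsto\Sh(A)$.  In these reductions $\Fin(Z)$ and
  $\Fin(\Sh(A))$ are fixed finite objects, so we need not compute them
  from $A$.  A decidable $\calP$ cannot change value across any of the
  three reductions, which proves the equivalence.

  Plants that match the same patterns have the same shadow, so no
  decidable property distinguishes them.  Conversely, matching a
  pattern is a decidable property by Theorem~\ref{thm-pattern}.  \qed
\end{proof}

\subsection{The Dichotomy}

\begin{theorem}\label{thm-dicho}
  For every non-empty $B\subseteq\Gamma^\omega$, exactly one of the
  following holds.
  \begin{enumerate}
  \item Problem~\ref{prob-bad} is undecidable.
  \item There are finitely many patterns such that a plant has a
    history in $B$ iff it matches one of them, and
    Problem~\ref{prob-bad} is PSPACE-complete.
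  \end{enumerate}
\end{theorem}
\begin{proof}
  Assume the problem is decidable.  By Theorem~\ref{thm-rice}, $H(A)$
  meets $B$ iff $\Sh(A)$ does, that is, iff $A$ matches $\pi(x)$ for
  some $x\in B$.  A plant that matches $(a;v;F)$ also matches
  $(a;v';F)$ for every subsequence $v'$ of $v$.  There are finitely
  many choices of $a$ and $F$, so by Higman's lemma finitely many of
  the patterns $\pi(x)$ suffice.  Theorem~\ref{thm-pattern} gives
  membership in PSPACE.

  For hardness, fix an ultimately periodic word $y$ that matches one of
  these patterns.  Take an instance of location reachability for TA.
  Give each transition its own event, label every state $y_0$, and make
  no transition repeated.  From the target location, let a new event
  start $\Fin(\{y\})$.  The resulting plant matches the pattern if the
  target is reachable, and has no observation otherwise.  \qed
\end{proof}

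\begin{corollary}\label{cor-regular}
  Let $B$ be $\omega$-regular and closed under stutter-equivalence.
  Problem~\ref{prob-bad} is decidable iff $B$ is closed under (i)
  enlarging any letters other than the first, and (ii) replacing every
  letter $a$ by $a\emptyset a$.  Both conditions can be tested on a
  B\"uchi automaton for $B$.
\end{corollary}

\begin{example}
  $\Diamond(p\wedge q)$ and $\Box\Diamond(p\wedge q)$ satisfy both
  conditions and are PSPACE-complete.  $\Diamond(p\wedge\neg q)$
  violates (i).  $\Diamond\Box(p\wedge q)$ and ``$p$ until $q$''
  satisfy (i) and violate (ii).  These three are undecidable.
\end{example}

\begin{remark}\label{rem-open}
  The reductions use the B\"uchi condition to make scripts end.  It is
  not needed when every word of $B$ has a finite prefix all of whose
  extensions are in $B$.  Indeed, given $A$, add a second copy that
  emits the names of its transitions, and let the labelled copy follow
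  its trace.  Confine the second copy to the regions from which an
  accepting run exists, and make all its transitions repeated.  The
  finite prefixes of histories are unchanged, and so is the answer.
\end{remark}

\section{Real-Time Properties}\label{sec-real}

\subsection{Bounded Windows}

The \emph{signal} of an observation maps a date $t\geq0$ to the
estimate after the longest prefix of duration $t$.  It maps negative
dates to $\emptyset$.  Fix an integer $K\geq1$.  A \emph{window} is a
map $\setR\to\Gamma$ that has finitely many discontinuities and is
$\emptyset$ outside $[0,K)$.  The windows \emph{of} a map $y$ are those
equal to $t\mapsto y(n+t)$ on $[0,K)$, for an integer $n$.

Let $\calW$ be any set of windows closed under retimings.  A map is
\emph{bad} if one of its windows is in $\calW$.  Badness is preserved
by retimings and by integer shifts.  For suitable $K$, this expresses
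``$\phi$ holds at some real date'' for every formula $\phi$ of metric
temporal logic with past whose modalities all have bounded intervals
with integer endpoints.

\begin{prob}[Bad Window in $\calW$]\label{prob-window}\mbox{}\\
  \textsc{Input:} A plant $A$.\\
  \textsc{Problem:} Does $A$ have a bad signal?
\end{prob}

For a window $x$ and a phase $\varphi$, let
$\bar x(\varphi)=(x(\varphi),x(1+\varphi),\dots,x(K-1+\varphi))$.  The
\emph{germ} of $x$ at $\varphi\in(0,1)$ is
$(\bar x(\varphi^-),\bar x(\varphi),\bar x(\varphi^+))$, where the
signs denote one-sided limits.  The \emph{frame} of $x$ is
$(\bar x(0),\bar x(0^+),\bar x(1^-))$.  A \emph{timed pattern} is a
frame together with a finite sequence of germs.  A window matches it if
the window's frame, and its germs at some increasing phases, include
those of the pattern componentwise.  A plant matches it if some window
of one of its signals does.

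\begin{theorem}\label{thm-window}
  For every set $\calW$ of windows closed under retimings, either
  Problem~\ref{prob-window} is undecidable, or it amounts to matching
  one of finitely many timed patterns and is in PSPACE.
\end{theorem}
\begin{proof}
  For $x\in\calW$, choose phases $\varphi_1<\dots<\varphi_m$ in $(0,1)$
  such that $\bar x$ is constant on each of the $m+1$ open \emph{gaps}
  that they leave.  Let $\theta(x)$ consist of the frame of $x$ and its
  germs at these phases.  Obtain $x^\circ$ from $x$ by setting $\bar x$
  to $(\emptyset,\dots,\emptyset)$ on one closed interval of positive
  length inside each gap.  Assume that the problem is decidable.

  \smallskip\noindent{\it Claim 1.  If a signal of $A$ includes,
  pointwise, an integer shift $z$ of a bad window, then $A$ has a bad
  signal.}

  Suppose $A$ has none.  Use the reduction of Lemma~\ref{lem-mask} with
  two changes.  The reader has label $\emptyset$.  A $\skp$ event sets
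  two masks, one for the current instant and one for later instants.
  If $M$ does not halt, all signals are integer shifts of signals of
  $A$, so none is bad.  If $M$ halts, we can read a script that
  approves every phase and then use the values of $z$ as masks.  This
  gives a bad signal.  So the problem would be undecidable.

  \smallskip\noindent{\it Claim 2.  For every $x\in\calW$, the window
  $x^\circ$ is bad.}

  Suppose not.  There is a plant whose signals are the retimings of
  $x^\circ$ shifted by $1$.  It reads the phases of the discontinuities
  as events in the first time unit, remembers them, and displays the
  window through its labels.  It then emits one repeated event per time
  unit.  This plant has no bad signal.  By Claim~1, no window included
  in a retiming of $x^\circ$ is bad.

  Now build a plant from $M$.  It reads and remembers $m$ increasing
  phases in $(0,1)$.  These determine a retiming $x'$ of $x$, with gaps
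  $I_0,\dots,I_m$.  It then runs $m+1$ readers in turn, and requires
  the $j$-th script to lie in $I_j$.  So far the label is $\emptyset$.
  During the next $K$ time units it displays $x'$, with one exception:
  at a phase $\varphi\in I_j$ the label is $\emptyset$, unless the
  $j$-th reader guessed $\varphi$ and its verdict is \emph{approved}.
  Afterwards the label is $\emptyset$, with one repeated event per time
  unit.

  If $M$ halts, Lemma~\ref{lem-script} shows that a shift of $x$ is a
  signal, and it is bad.  Otherwise an open interval is erased in every
  gap.  Each signal is then a shift of a window included in a retiming
  of $x^\circ$, and is not bad.  This contradicts decidability and
  proves Claim~2.

  \smallskip
  Suppose a window $y$ of a signal of $A$ matches $\theta(x)$.  The map
  $\bar y$ is constant on small one-sided neighbourhoods of $0$, of $1$
  and of the matching phases.  So $y$ includes a retiming of $x^\circ$,
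  and $A$ has a bad signal by the two claims.  Conversely, a plant with
  a bad signal matches some $\theta(x)$.  By Higman's lemma, applied to
  the sequences of germs for each frame, finitely many $\theta(x)$
  suffice.

  It remains to check one timed pattern.  Guess its phases and its
  offset $n\geq-K$.  This leaves a fixed number of conditions
  $b\subseteq y(t)$, $b\subseteq y(t^-)$ or $b\subseteq y(t^+)$ on the
  signal $y$.  A condition on negative dates holds iff $b=\emptyset$.
  Any other condition of the first kind is checked by at most $|P|$
  copies of $A$, stopped at date $t$ after all events of that date.
  The other two kinds reduce to the first at a guessed date $t'$ such
  that $[t',t)$, respectively $(t,t']$, contains no critical date.  As
  in Theorem~\ref{thm-pattern}, a TA of polynomial size performs these
  checks along an accepting run of $A$.  We conclude by B\"uchi
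  emptiness.  \qed
\end{proof}

For instance, ``$p$ is possible at some date and $q$ exactly one time
unit later'' is decidable.  ``$p$ is possible throughout some interval
of length $1$'' violates Claim~2 and is undecidable.  The next result
shows the same contrast in a problem about alarms.

\subsection{Recurring Events}

In~\cite{CG} the event to be predicted leads to a sink, so only its
first occurrence matters.  Now let some transitions of a plant be
marked $f$, and let them be taken any number of times.  Fix integers
$d\leq D$.  A map from finite timed words to $\{0,1\}$ \emph{raises an
alarm} at date $t\geq0$ of a run if it takes the value $1$ on the
longest prefix of duration $t$ of the trace.

\begin{definition}[Announcer]
  Such a map is a \emph{$[d,D]$-announcer} if, in every accepting run:
  \begin{itemize}
  \item for every alarm at a date $t$, there is an $f$ in $[t+d,t+D]$;
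  \item for every $f$ at a date $s$, there is an alarm in $[s-D,s-d]$.
  \end{itemize}
\end{definition}

An announcer is a predictor when $d\geq0$ and a diagnoser when
$D\leq0$.

\begin{theorem}\label{thm-recurring}
  For fixed integers $d\leq D$, the existence of a $[d,D]$-announcer
  for a plant is in PSPACE if $d=D$, and undecidable if $d<D$.
\end{theorem}
\begin{proof}
  If $d=D$, an alarm must be raised at $t$ exactly when $f$ occurs at
  $t+d$.  This is impossible in just two cases.  Either an accepting
  run has an $f$ before date $d$.  Or two accepting runs have the same
  trace up to and including a date $t$, and exactly one has an $f$ at
  $t+d$.  Both are B\"uchi emptiness questions, the second on two
  copies of the plant that are synchronized until $t$.

  Let $d<D$ and $c=|d|+|D|+1$.  From $M$ we build a plant that reads a
  script, ending at some date $n$, and then emits one repeated event
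  per time unit.  A \emph{normal} run performs a silent $f$ at every
  integer date from $c$ on.  A \emph{deviating} run chooses dates
  $t_1<t_2$ such that:
  \begin{itemize}
  \item $t_1\geq n+2c$ and $t_2-t_1<1$;
  \item the phases of $t_1$ and $t_2$ are approved;
  \item $[t_1,t_2]$ contains at most one date critical for the script.
  \end{itemize}
  It checks this with two readers in parallel and one more guessed
  phase.  It performs a silent $f$ at $t_1+d$, which is after $n$, and
  another at $t_2+D$.  It performs none in between, and otherwise
  behaves like a normal run.

  Approval is constant from one critical date, included, to the next,
  excluded.  So every date in $(t_1,t_2)$ has an approved phase.  Next,
  let $t+D\geq c$.  The interval $[t+d,t+D]$ has length at least $1$,
  so it contains an integer that is at least $c$.  If it meets
  $(t_1+d,t_2+D)$ without being inside it, it contains one of the two
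  endpoints.  Therefore
  \begin{equation}\label{eq-gap}
    \text{a run has no $f$ in } [t+d,t+D] \iff
    \text{it deviates and } t_1<t<t_2.
  \end{equation}

  Suppose $M$ halts, and take a script that approves every phase.  The
  admissible intervals $(t_1,t_2)$ cover $(n+2c,\infty)$.
  By~\eqref{eq-gap}, no alarm may be raised after $n+2c$.  But the
  normal run performs $f$ for ever, so there is no announcer.

  Suppose $M$ does not halt.  Raise an alarm at $t$ iff $t+D\geq c$,
  and either the script has not ended or it rejects the phase of $t$.
  Such a date is in no interval $(t_1,t_2)$, so by~\eqref{eq-gap} every
  alarm is justified.  Every $f$ occurs at a date $s\geq c$.  The
  interval $[s-D,s-d]$ consists of dates $t\geq0$ with $t+D\geq c$, and
  it contains every phase.  By Lemma~\ref{lem-script} one of these
  phases is rejected, so the interval contains an alarm.  \qed
\end{proof}

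\section{Conclusion and Future Work}

Bounded diagnosability and predictability are instances of one problem,
the existence of a bad history.  For timed B\"uchi automata with silent
transitions, we have shown that every decidable instance of this
problem is solved in PSPACE with a fixed number of copies of the plant.
We leave three questions open.
\begin{itemize}
\item The shadow is $\omega$-regular and each pattern can be tested,
  but our proof does not compute an automaton for the shadow.  If that
  is possible, the decidable instances of Problem~\ref{prob-prop} are
  exactly the decidable properties of shadows.
\item For plants without a B\"uchi condition, Remark~\ref{rem-open}
  only transfers Theorem~\ref{thm-dicho} when violations are witnessed
  by finite prefixes.  The other properties remain to be classified for
  such plants.
\item Theorems~\ref{thm-dicho} and~\ref{thm-window} do not cover
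  arbitrary combinations of metric and unbounded modalities.  A common
  extension would be of interest.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AD} R.~Alur and D.~Dill.  A theory of timed automata.
  \emph{Theoretical Computer Science}, 126:183--235, 1994.
\bibitem{BM} J.~Balun and T.~Masopust.  On verification of
  D-detectability for discrete event systems.  arXiv:1912.07312.
\bibitem{BGLZ} P.~Bergstr\"a{\ss}er, M.~Ganardi, A.~W.~Lin and
  G.~Zetzsche.  Ramsey quantifiers in linear arithmetics.  In
  \emph{POPL}, 2024.
\bibitem{BL} M.~Boja\'nczyk and S.~Lasota.  A machine-independent
  characterization of timed languages.  In \emph{ICALP}, 2012.
\bibitem{Bollig} B.~Bollig.  Runtime verification: monitoring,
  knowledge, and uncertainty.  Lecture notes, arXiv:2604.26753.
\bibitem{BFNZ} B.~Bollig, M.~F\"ugger, T.~Nowak and P.~Zeinaty.
  Agent-alternation-free epistemic metric temporal logic with past:
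  model checking and complexity.  arXiv:2607.13981.
\bibitem{BCGT} M.~Bozzano, A.~Cimatti, M.~Gario and S.~Tonetta.  Formal
  design of asynchronous fault detection and identification components
  using temporal epistemic logic.  \emph{Logical Methods in Computer
  Science}, 11(4), 2015.
\bibitem{Cassez} F.~Cassez.  The dark side of timed opacity.  In
  \emph{ISA}, 2009.
\bibitem{CG} F.~Cassez and A.~Grastien.  Predictability of event
  occurrences in timed systems.  In \emph{FORMATS}, 2013.
  arXiv:1306.0662.
\bibitem{CL} M.~Cohen and A.~Lomuscio.  Non-elementary speed up for
  model checking synchronous perfect recall.  In \emph{ECAI}, 2010.
\bibitem{Dima} C.~Dima.  Positive and negative results on the
  decidability of the model-checking problem for an epistemic extension
  of timed CTL.  In \emph{TIME}, 2009.
\bibitem{Finkel} O.~Finkel.  Undecidable problems about timed automata.
  In \emph{FORMATS}, 2006.  arXiv:0712.1363.
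\bibitem{GL} S.~Genc and S.~Lafortune.  Predictability of event
  occurrences in partially-observed discrete-event systems.
  \emph{Automatica}, 45(2), 2009.
\bibitem{Greibach} S.~Greibach.  A note on undecidable properties of
  formal languages.  \emph{Mathematical Systems Theory}, 2, 1968.
\bibitem{Higman} G.~Higman.  Ordering by divisibility in abstract
  algebras.  \emph{Proc.\ London Math.\ Soc.}, (3) 2, 1952.
\bibitem{Jiang} S.~Jiang, Z.~Huang, V.~Chandra and R.~Kumar.  A
  polynomial algorithm for testing diagnosability of discrete-event
  systems.  \emph{IEEE Trans.\ Automatic Control}, 46(8), 2001.
\bibitem{LW} S.~Lasota and I.~Walukiewicz.  Alternating timed automata.
  \emph{ACM Trans.\ Computational Logic}, 9(2), 2008.
\bibitem{Minsky} M.~Minsky.  \emph{Computation: Finite and Infinite
  Machines}.  Prentice-Hall, 1967.
\bibitem{Rice} H.~G.~Rice.  Classes of recursively enumerable sets and
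  their decision problems.  \emph{Trans.\ Amer.\ Math.\ Soc.}, 74,
  1953.
\bibitem{Tripakis} S.~Tripakis.  Fault diagnosis for timed automata.
  In \emph{FTRTFT}, 2002.
\bibitem{Yoo} T.-S.~Yoo and S.~Lafortune.  Polynomial-time verification
  of diagnosability of partially observed discrete-event systems.
  \emph{IEEE Trans.\ Automatic Control}, 47(9), 2002.
\bibitem{Zhang} K.~Zhang.  Detectability of labeled weighted automata
  over monoids.  arXiv:2006.14164.
\bibitem{ZYL} J.~Zhao, X.~Yin and S.~Li.  A unified framework for
  verification of observational properties for partially-observed
  discrete-event systems.  arXiv:2205.01392.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem-adj}}

\begin{proof}
  \noindent{\it If.}
  Adjacent prefixes lie in the same step or in consecutive steps.  In
  the third case of adjacency, this holds because the estimate is
  constant on the half-open interval without critical dates.  So we can
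  complete the given sequence to one that defines a history by
  inserting prefixes only before $u_1$ and between $u'_i$ and
  $u_{i+1}$.  The $g_i$ appear in order among the links of this
  history.

  \noindent{\it Only If.}
  The boundary between two consecutive steps is either an event, or a
  date within a delay, in which case that date belongs to one of the
  two steps.  Critical dates are isolated.  So in both cases there are
  adjacent pairs across the boundary, as close to it as we wish.
  Choose one pair for each boundary, close enough that these pairs are
  in order.  They realize the links of $y$ with two different letters.

  A link with equal letters comes from a single step.  Realize it by a
  pair $(u,u)$, with $u$ in that step and between the pairs chosen for
  its boundaries.  If the step is the last one, let the durations of
  these prefixes increase to infinity.  Finally keep only the pairs
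  that correspond to the $g_i$.  \qed
\end{proof}

\section{Proof of Corollary~\ref{cor-regular}}

\begin{proof}
  Write $\hat x$ for $x$ with every letter $a$ replaced by
  $a\emptyset a$.

  \noindent{\it If.}
  Let $y$ match $\pi(x)$ with $x\in B$.  By~\eqref{eq-match}, $y_0=x_0$
  and $y$ covers $\links(x)$.  Repeat each letter of $y$ three times.
  The occurrences of the covering links are now separated from each
  other, and from the first letter, by at least one position.  Hence
  $\hat x\leq y$.  By (ii), $\hat x\in B$.  By (i) and closure under
  stutter-equivalence, $y\in B$.  So a plant has a history in $B$ iff
  it matches $\pi(x)$ for some $x\in B$.  This is decidable by Higman's
  lemma and Theorem~\ref{thm-pattern}.

  \noindent{\it Only If.}
  The counterexamples to (i) form an $\omega$-regular set of pairs of
  words, and those to (ii) form an $\omega$-regular set of words.  Both
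  sets can be computed from $B$, so the conditions can be tested.

  If one condition fails, there are ultimately periodic words $x\in B$
  and $y\notin B$ such that $y$ is obtained from $x$ by enlarging
  letters other than the first, or $y=\hat x$.  In both cases $y_0=x_0$
  and $y$ covers $\links(x)$.  The plant $\Fin(\{y\})$ has no history
  in $B$, but its shadow contains $x$.  By Theorem~\ref{thm-rice}, the
  problem is undecidable.  \qed
\end{proof}

\end{document}
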